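# Closed-Form Exchanging Involutions for $q,t$-Narayana Polynomials Beyond $k=3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cainelli, Luccioli, Iraci, D'Adderio and Paolini explained the symmetry of the $q,t$-Narayana polynomials $N_{n,3}(q,t)$ by a closed-form involution on noncrossing partitions. We give explicit closed-form involutions for $k=4,5,6,7$ and all $n$. For $k\le5$ the involution is the mirror reflection of a plane tree, and the statistics are sums of weights of leaf intervals. We prove that statistics of this kind do not exist for $k\ge6$. For $k\le7$ we also give a cancellation-free model in which the involution is complementation and unimodality is visible. Finally, for every $k$, we prove that skip and flipped mingarc are exchanged by a piecewise affine involution that is independent of $n$ and reverses a symmetric chain decomposition. This last result is an effective existence theorem, and does not give one rule for all $k$.

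## 1 Introduction

Many polynomials in $q,t$-combinatorics are symmetric for algebraic reasons, while their known combinatorial interpretations treat the two variables very differently. A good explanation of such a symmetry consists of two simple statistics and a short formula that exchanges them.

For the $q,t$-Narayana polynomials $N_{n,k}(q,t)$, Cainelli et al. [3] found such an explanation when $k=3$. Their involution is linear in the positions of the non-singleton elements of a noncrossing partition, preserves block sizes, and does not depend on $n$. They report that their search methods did not produce a comparable solution for $k=4$.

We prove the following extensions.

- For $k=4,5$, we define two statistics on noncrossing partitions with joint distribution $N_{n,k}$, exchanged by an involution with all three of these properties (Theorem 4.1). The construction cannot be continued to any $k\ge6$ (Proposition 4.2).
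- For $4\le k\le7$, we give an explicit interpretation with a linear exchanging involution. It expresses $N_{n,k}$ as a positive sum of products of Gaussian polynomials (Theorem 5.1).
- For every $k$, we show that the interpretation of $N_{n,k}$ from [3] has a piecewise affine symmetric chain decomposition and exchanging involution (Theorem 6.1).

The first two results settle the open problem of [3] for $k\le7$ in the sense in which it is settled there for $k=3$, namely by a new interpretation and an explicit involution. The third shows that closed forms exist for all $k$. Its proof uses geometric input that already implies the symmetry, so it is not a uniform bijective proof.

## 2 Related Work

**Narayana polynomials.** Dukes and Le Borgne [8] introduced these polynomials and proved their symmetry for small widths using rational generating functions. Aval et al. [1] proved it in general, algebraically. The closest work to ours is [3]. To our knowledge, no closed-form exchanging bijection was known for any $k\ge4$.

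**Explicit symmetry with a bounded number of rows.** For relatives of the $q,t$-Catalan polynomials, explicit involutions or chain decompositions are known with three or four rows [10, 11, 14]. The shape of Theorem 5.1 is inspired by O'Hara's decomposition of Gaussian polynomials [15].

**The involution principle.** Hawkes [13] and Baek, Hwang, La and Yang [2] recently exchanged area and dinv on Dyck paths of every size, and [2] also treats paths with zero valleys. Those maps are uniform in the size, but are computed by walks through auxiliary signed sets. Ours involve no such walk: for fixed $k$, they take a bounded number of arithmetic operations. See [4] for a discussion of what a satisfactory bijection should achieve.

## 3 $q,t$-Combinatorics Setup

### 3.1 Narayana polynomials

We use the normalization of [3]. Thus $N_{n,k}(q,t)$ enumerates $(n-k+1)\times k$ parallelogram polyominoes by $q^{\mathrm{area}}t^{\mathrm{bounce}}$, both statistics having minimum $0$. By [1],
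$$N_{n,k}=N_{n,n+1-k}.\tag{1}$$
Results for $k\le7$ therefore also cover $n-k\le6$.

Throughout, we write
$$G_k(z)=\sum_{n\ge k}N_{n,k}\,z^{n-k},\qquad x_{ij}=zq^it^j,\qquad y_{ij}=1-x_{ij}.$$

### 3.2 Noncrossing partitions

Let $\mathsf{NC}(n,k)$ be the set of noncrossing partitions of $\{1,\dots,n\}$ with $n-k+1$ blocks. Such a partition has $k-1$ *arcs*, which join consecutive elements of a block.

Identifying partitions that differ by singletons at the end gives a set $\mathsf{NC}(\infty,k)$. If $m(\pi)$ is the largest endpoint of an arc, then $\mathsf{NC}(n,k)$ is the subset where $m(\pi)\le n$.

Put $\mathrm{skip}(\pi)=\sum_{\beta\in\pi}(\max\beta-\min\beta-|\beta|+1)$. Let $\mathrm{skew}$ be the statistic mingarc of [3], recalled in Appendix D, composed with the flip $i\mapsto n+1-i$. The flip preserves skip, so the skip–mingarc theorem of [3] reads
$$N_{n,k}=\sum_{\pi\in\mathsf{NC}(n,k)}q^{\mathrm{skip}(\pi)}t^{\mathrm{skew}(\pi)}.\tag{2}$$

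## 4 Reflecting Plane Trees

Take a plane tree with $n$ edges and $k$ leaves, and label its non-root vertices $1,\dots,n$ in postorder. The sets of siblings form an element of $\mathsf{NC}(n,k)$. This is a version of the classical bijection between plane trees and noncrossing partitions; see [7, 16].

Number the leaves $1,\dots,k$ from left to right. The leaves weakly below a vertex $v$ form an interval $I_v$. Assign to each interval a weight $\omega(I)\in\mathbb N^2$ by Table 1, where $ij$ stands for $(i,j)$.

| $k$ | length 1 | length 2 | length 3 | length 4 | length 5 |
|---|---|---|---|---|---|
| 3 | 01, 11, 10 | 02, 20 | 00 | | |
| 4 | 01, 02, 20, 10 | 12, 11, 21 | 03, 30 | 00 | |
| 5 | 01, 02, 11, 20, 10 | 12, 13, 31, 21 | 04, 22, 40 | 03, 30 | 00 |

*Table 1. Weights of the intervals of each length, listed from left to right.*

Summing over all vertices, define
$$(\mathrm{stat}_1,\mathrm{stat}_2)(\pi)=\sum_v\omega(I_v)-(k-1,k-1).\tag{3}$$

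**Theorem 4.1.** *For $k\in\{3,4,5\}$ and all $n\ge k$,*
$$N_{n,k}=\sum_{\pi\in\mathsf{NC}(n,k)}q^{\mathrm{stat}_1(\pi)}t^{\mathrm{stat}_2(\pi)}.$$
*Mirror reflection of the tree exchanges the two statistics. It preserves the multiset of block sizes and $m(\pi)$, and commutes with appending a singleton.*

For example, $12\mid34\mid56\in\mathsf{NC}(6,4)$ has statistics $(1,5)$. Its reflection is $16\mid25\mid34$, with statistics $(5,1)$.

Runs of singletons correspond to chains of vertices with one child. Reflection therefore permutes the gaps between non-singleton elements, as in [3]. For $k=3$, the pair (3) becomes (skip, leap) after two gaps are interchanged in the nested case.

The range of Theorem 4.1 is sharp.

**Proposition 4.2.** *Let $k\ge6$. There are no weights $\omega(I)\in\mathbb Z^2$ and constant $c\in\mathbb Z^2$ such that $\sum_v\omega(I_v)-c$ has distribution $N_{n,k}$ for every $n\ge k$.*

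Leaving skip behind is also necessary if block sizes are to be preserved.

**Proposition 4.3.** *Let $k\ge4$, and let $(\mathrm{skip},s)$ have distribution $N_{k+1,k}$ on $\mathsf{NC}(k+1,k)$. No bijection exchanging $\mathrm{skip}$ and $s$ preserves block sizes.*

These three statements are proved in Appendix B.

## 5 Complementing Multisets

A second model passes the obstruction of Proposition 4.2. Each row of Table 2 gives a polynomial $F$ and a sequence $(E_2,E_3,\dots)$, which we extend by $E_0=1$ and $E_1=2$. In every row $E_d\le d+1$. Every monomial $z^cq^it^j$ of $F$ has coefficient $1$ and satisfies $i\le j$.

| $k$ | $F$ | $E_2,E_3,\dots$ |
|---|---|---|
| 4 | $1$ | 3 |
| 4 | $x_{03}$ | 2, 1 |
| 5 | $1+x_{04}x_{12}$ | 3, 1, 1 |
| 6 | $1+x_{12}x_{22}$ | 3, 4 |
| 6 | $x_{04}$ | 3, 2, 1 |
| 6 | $x_{05}(1+x_{13})$ | 3, 3, 1 |
| 6 | $x_{05}^2(1+x_{13})$ | 2, 3, 1, 1 |
| 7 | $1+x_{06}+(x_{06}+x_{22})(x_{13}+x_{22})$ | 3, 4, 1 |
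| 7 | $x_{05}(1+x_{13})$ | 3, 3, 1, 1 |
| 7 | $x_{06}(x_{05}+x_{14}+x_{13}^2)$ | 3, 4, 2 |
| 7 | $x_{06}x_{05}(x_{05}+x_{14})$ | 3, 3, 2, 1 |
| 7 | $x_{06}^2$ | 2, 4, 3 |
| 7 | $x_{06}^2(x_{05}+x_{14})$ | 2, 3, 3, 1 |
| 7 | $x_{06}^3(1+x_{14})$ | 2, 2, 3, 1, 1 |

*Table 2. Data for the multiset model.*

A *configuration* for $k$ consists of:

- a row for $k$, and a monomial $z^cq^it^j$ of its polynomial $F$;
- for each index $d$ of the extended sequence, a multiset $M_d$ with entries in $\{0,\dots,E_d-1\}$, of any size $m_d\ge0$;
- an integer $p$ with $0\le p\le L$, where $L=j-i+\sum_dm_d(d+1-E_d)$.

Its *size* is $k+c+\sum_dm_d$, and its statistics are
$$\mathrm{stat}_1=i+p+\sum_d\sum_{e\in M_d}e,\qquad \mathrm{stat}_2=i+(L-p)+\sum_d\sum_{e\in M_d}(E_d-1-e).$$

**Theorem 5.1.** *For $4\le k\le7$ and all $n\ge k$, the configurations of size $n$ have joint distribution $N_{n,k}$. The two statistics are exchanged by the involution*
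$$p\mapsto L-p,\qquad e\mapsto E_d-1-e\quad(e\in M_d).$$

The proof is in Appendix C. In terms of homogeneous Gaussian polynomials, the theorem says that
$$N_{n,k}=\sum(qt)^i\,[L+1]_{q,t}\prod_d\begin{bmatrix}m_d+E_d-1\\ m_d\end{bmatrix}_{q,t},$$
summed over rows, monomials, and sequences $(m_d)$ giving size $n$. Every summand is homogeneous, symmetric and unimodal.

## 6 Closed Forms for Every $k$

A set of integer vectors is *semilinear* if it is a finite Boolean combination of linear inequalities and congruences. A map is *piecewise affine* if its domain is a finite union of semilinear sets, on each of which the map is affine with rational coefficients.

Listing arcs by their left endpoints identifies $\mathsf{NC}(\infty,k)$ with a semilinear subset of $\mathbb Z^{2k-2}$. The involution of [3] is piecewise affine in this sense.

**Theorem 6.1.** *For every $k\ge2$, the set $\mathsf{NC}(\infty,k)$ has a partition into finite chains with the following properties.*

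1. *The value $m(\pi)$ is constant on each chain.*
2. *Along each chain, $(\mathrm{skip},\mathrm{skew})$ takes the values $(i,j),(i+1,j-1),\dots,(j,i)$ for some $i\le j$.*
3. *The successor map and the involution $\psi_k$ reversing each chain are piecewise affine.*

*In particular, $\psi_k$ exchanges skip and skew on $\mathsf{NC}(n,k)$ for all $n$ simultaneously. Moreover, there is an algorithm that, given $k$, outputs a piecewise affine involution that exchanges skip and skew and preserves $m$.*

The proof is in Appendix D.

## 7 Conclusions and Future Directions

Closed-form exchanging involutions exist for every $k$, and short explicit ones exist for $k\le7$. We have not found a rule that continues Table 2 to all $k$. Such a rule would explain symmetry and unimodality at once.

Theorem 6.1 gives no useful bound on the number of affine pieces. It would also be interesting to connect the models of Sections 4 and 5 to (skip, skew) by short explicit bijections.

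## Appendix A: The Narayana Series

Put $a=k-1$, and define
$$T_d=\sum_{i+j\le d}q^it^j,\qquad \Delta_d=\prod_{i+j\le d}y_{ij},\qquad \Lambda_d=\prod_{0\le j<d}y_{0j}y_{1j}.$$
A bar denotes the substitution $(q,t)\mapsto(q^{-1},t^{-1})$, and $h_r[\,\cdot\,]$ is the complete symmetric function of a sum of monomials. For a rational function $f$ of $z$ with at most a simple pole at $x_{ij}=1$, let $\operatorname{Res}_{ij}f$ be the value of $y_{ij}f$ there.

### A.1 Two known formulas

Grouping polyominoes by their bounce path [1] and applying (1) gives
$$G_k=z^{-1}\sum_{(a_0,\dots,a_\ell)}t^{\sum_d da_d}\prod_{d=0}^{\ell+1}S_{a_{d-1},a_d}(zt^d).\tag{4}$$
The sum is over compositions of $a$, with the conventions $a_{-1}=1$ and $a_{\ell+1}=0$, and
$$S_{r,s}(x)=\sum_{b\ge0}x^b\begin{bmatrix}r+b-1\\ b\end{bmatrix}_q\begin{bmatrix}b+s-1\\ s\end{bmatrix}_q.$$
Here $S_{r,0}=1/(x;q)_r$. For $s\ge1$, Heine's transformation gives
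$$S_{r,s}(x)=\frac1{(x;q)_{r+s}}\sum_{j=1}^{\min(r,s)}x^jq^{j(j-1)}\begin{bmatrix}r\\ j\end{bmatrix}_q\begin{bmatrix}s-1\\ j-1\end{bmatrix}_q.\tag{5}$$
In particular,
$$G_2=1/\Delta_1,\qquad G_3=(1-z^2q^2t^2)/\Delta_2.\tag{6}$$

By (4) and (5), each case of Theorems 4.1 and 5.1 is an identity between two explicit rational functions, which can be checked by clearing denominators. We use a second formula only to make the check short.

The polynomial $N_{n,k}$ is the Hall scalar product of $\Delta_{h_{n-k}}e_k$ with $e_k$, where $\Delta_{h_{n-k}}$ is the Delta operator; see [1, 6]. The Macdonald expansion of $e_k$ [9] then gives
$$G_k=\sum_{\mu\vdash k}\frac{c_\mu}{\prod_{(i,j)\in\mu}y_{ij}},\qquad
c_\mu=\frac{(1-q)(1-t)B_\mu\prod_{(i,j)\in\mu\setminus\{(0,0)\}}(1-q^it^j)}{\prod_{s\in\mu}(1-q^{-\alpha(s)}t^{\lambda(s)+1})(1-q^{\alpha(s)+1}t^{-\lambda(s)})}.\tag{7}$$
Here $B_\mu=\sum_{(i,j)\in\mu}q^it^j$. The arm $\alpha$ is measured in the $i$-direction and the leg $\lambda$ in the $j$-direction.

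### A.2 A finite test

**Lemma A.1.** *Let $k\ge3$.*

**(a)** *The poles of $G_k$ are simple, and lie among the points $x_{ij}=1$ with $(i+1)(j+1)\le k$.*

**(b)** *At $z=0$,*
$$G_k=1+zT_a+z^2\big(h_2[T_a]-q^2t^2h_{a-2}[T_2-1]\big)+O(z^3).$$

**(c)** *At $z=\infty$,*
$$G_k=-z^{-k-1}(qt)^{-a}\big(1+z^{-1}\overline{T_a}+O(z^{-2})\big).$$

**(d)** *With each right side evaluated at the corresponding pole,*
$$\operatorname{Res}_{0a}G_k=\frac1{\Lambda_a},\qquad \operatorname{Res}_{0,a-1}G_k=\frac{1+q}{(1-t)\,y_{20}\,\Lambda_{a-1}}.$$
*The residues at $x_{a0}=1$ and $x_{a-1,0}=1$ are obtained by exchanging $q$ and $t$.*

*Proof.* Part (a) follows from (7).

For (b), equation (1) identifies the coefficients of $z$ and $z^2$ in $G_k$ with the coefficients of $z^a$ in $G_2$ and $G_3$. By (6), these are $T_a$ and $h_a[T_2]-q^2t^2h_{a-2}[T_2]$. Now evaluate the classical plethysms
$$h_a[h_2]=\sum_{\nu\vdash a}s_{2\nu},\qquad h_2[h_a]=\sum_{\nu\vdash a,\ \ell(\nu)\le2}s_{2\nu}$$
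at $(1,q,t)$. This gives $h_2[T_a]=h_a[T_2]-q^2t^2h_{a-3}[T_2]$, and (b) follows.

For (c), equation (5) shows that $S_{r,s}(x)=O(x^{-\max(r,s)})$. A summand of (4) is therefore $O(z^{-k-D})$, where $D=\sum_d\max(a_{d-1}-a_d,0)$.

Only the composition $1^a$ has $D=1$. Its summand is a monomial divided by $\Lambda_ay_{0a}$. It gives the stated leading term, and the terms of $\overline{T_a}$ with $q$-exponent $0$ or $-1$.

The compositions with $D=2$ are $1^i2^j1^l$ with $j\ge1$. By (5), the leading terms of $S_{1,0},S_{1,1},S_{1,2},S_{2,0},S_{2,1},S_{2,2}$ are
$$-\frac1x,\quad \frac1{qx},\quad -\frac1{q^3x^2},\quad \frac1{qx^2},\quad -\frac{1+q}{q^3x^2},\quad \frac1{q^4x^2}.$$
Relative to the leading term of $G_k$, such a composition thus contributes $z^{-1}t^{-i}(q^{-2j}+q^{-2j-1})$ if $l>0$, and $z^{-1}t^{-i}q^{-2j}$ if $l=0$. Since $i+2j+l=a$, these are exactly the remaining terms of $z^{-1}\overline{T_a}$.

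For (d), only $(1^k)$ contains the cell $(0,a)$, and only $(1^k)$ and $(2,1^{k-2})$ contain $(0,a-1)$. Their coefficients are
$$c_{(1^k)}=\prod_{l=1}^a\frac1{1-qt^{-l}},\qquad c_{(2,1^{k-2})}=\frac{q+1+t+\dots+t^{a-1}}{(1-t^a/q)(1-q^2t^{1-a})}\prod_{l=1}^{a-2}\frac1{1-qt^{-l}}.$$
The first residue is immediate. For the second,
$$\Lambda_{a-1}\operatorname{Res}_{0,a-1}G_k=\frac1{(1-t)(1-qt^{-a})}+\frac{q+1+\dots+t^{a-1}}{(1-t^a/q)\,y_{20}}=\frac{1+q}{(1-t)\,y_{20}}.$$
The conjugate partitions give the last assertion. ∎

**Lemma A.2.** *Let $4\le k\le7$, and let $K$ be a rational function symmetric in $q,t$. Then $K=G_k$ provided that $K$ satisfies (a) and:*

- *for $k=4,5$, two terms of (b), the leading term of (c), and the first formula of (d);*
- *for $k=6$, all of (b), the leading term of (c), and both formulas of (d);*
- *for $k=7$, all of (b) and (c), and both formulas of (d).*

*Proof.* For $k=4,5,6,7$, part (a) allows $8,10,14,16$ poles. Multiply $K-G_k$ by the corresponding factors $y_{ij}$. By the conditions at infinity, the result is a polynomial in $z$ of degree at most $2,3,6,6$, respectively. The conditions at $z=0$ and on the residues, with their mirror images, give it at least $4,4,7,7$ zeros counted with multiplicity. Hence it vanishes. ∎

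## Appendix B: Proofs for the Tree Model

Call an interval *trivial* if it has length $1$ or $k$. Call two intervals *compatible* if they are nested or disjoint.

Recording the intervals $I_v$ is a bijection from plane trees with $k$ leaves to multisets of pairwise compatible intervals that contain all $k+1$ trivial ones. A tree with $n$ edges has $n-k$ intervals left after one copy of each trivial interval is removed.

Write $x_I=x_{\omega(I)}$, $y_I=1-x_I$ and $\phi_I=x_I/y_I$. If the constant subtracted from $\sum_v\omega(I_v)$ is the sum $c$ of the trivial weights, then the generating function of the statistics is
$$K=\prod_{I\text{ trivial}}\frac1{y_I}\ \sum_{\mathcal D}\prod_{I\in\mathcal D}\phi_I,\tag{8}$$
where $\mathcal D$ runs over sets of pairwise compatible nontrivial intervals.

These sets are the dissections of a $(k+1)$-gon. They index the faces of the $(k-2)$-dimensional associahedron, with $|\mathcal D|$ as codimension. Euler's relation gives $\sum_{\mathcal D}(-1)^{|\mathcal D|}=(-1)^k$, so
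$$K\sim-z^{-k-1}q^{-c_1}t^{-c_2}\qquad(z\to\infty).\tag{9}$$

### B.1 Proof of Theorem 4.1

Reflection reverses each list in Table 1, and this interchanges the coordinates of every weight. It therefore exchanges the statistics. It also preserves the number of children of each vertex. Appending a singleton adds a new root above the old one, which commutes with reflection. In particular $m(\pi)$ is preserved.

It remains to show that $K=G_k$. In Table 1 the trivial weights sum to $(a,a)$, and each $(i,j)$ with $i+j\le a$ occurs once. This gives two terms of (b) and, by (9), the leading term of (c). From now on we name intervals by their weights.

We use the identities
$$1+\phi_u+\phi_v=\frac{1-x_ux_v}{y_uy_v},\qquad \phi_w(1+\phi_u+\phi_v)=\phi_u\phi_v\ \text{ if }x_w=x_ux_v.\tag{10}$$
For nontrivial $I$, the residue of the sum in (8) at $x_I=1$ is the same sum taken over the other nontrivial intervals compatible with $I$. Denote it by $\Sigma_I$.

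**The case $k=3$.** Here $K=(1-x_{02}x_{20})/\Delta_2$, which is (6).

**The case $k=4$.** We have $\Sigma_{12}=1+\phi_{21}+\phi_{03}=0$, because $x_{21}x_{03}=x_{12}^2$. By symmetry $\Sigma_{21}=0$, so (a) holds.

At $x_{03}=1$ we have $x_{12}x_{11}=x_{20}$. Hence $\Sigma_{03}=1+\phi_{12}+\phi_{11}=y_{20}/(y_{12}y_{11})$, and $\operatorname{Res}_{03}K=1/\Lambda_3$.

**The case $k=5$.** By symmetry, (a) requires only that $\Sigma_{22},\Sigma_{31},\Sigma_{21}$ vanish.

- We have $\Sigma_{22}=(1+\phi_{13}+\phi_{31})(1+\phi_{03}+\phi_{30})$. This vanishes because $x_{13}x_{31}=x_{22}^2$.
- The intervals compatible with $31$ form the compatibility cycle $40,12,03,22,30$. At $x_{31}=1$ we have $x_{03}=x_{12}x_{22}$, so (10) gives $\Sigma_{31}=(1+\phi_{40}+\phi_{22})(1+\phi_{12}+\phi_{30})$. This vanishes because $x_{40}x_{22}=x_{31}^2$.
- The cycle for $21$ is $40,30,13,04,12$. At $x_{21}=1$ we have $x_{04}=x_{13}x_{12}$, so $\Sigma_{21}=(1+\phi_{40}+\phi_{13})(1+\phi_{30}+\phi_{12})$. This vanishes because $x_{30}x_{12}=x_{21}^2$.

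Finally, at $x_{04}=1$,
$$\Sigma_{04}=(1+\phi_{12}+\phi_{13})(1+\phi_{21}+\phi_{03})=\frac{y_{21}}{y_{12}y_{13}}\cdot\frac{y_{20}}{y_{21}y_{03}},$$
so $\operatorname{Res}_{04}K=1/\Lambda_4$. Lemma A.2 completes both cases. ∎

### B.2 Proof of Proposition 4.2

The case $n=k$ forces $c$ to be the sum of the trivial weights, so (8) applies. Comparing coefficients of $z$ shows that the weights are the distinct points $(i,j)\in\mathbb N^2$ with $i+j\le a$. By (9) and Lemma A.1(c), we have $c_1+c_2=2k-2$.

On the other hand, the coordinates of $k+1$ distinct points of $\mathbb N^2$ add up to at least
$$0+1+1+2+2+2+3(k-5)=3k-7.$$
For $k\ge6$ this exceeds $2k-2$. ∎

### B.3 Proof of Proposition 4.3

Elements of $\mathsf{NC}(k+1,k)$ have two blocks. Those with skip $1$ have a singleton block, and those with a singleton block have skip at most $1$. Since $qt^{k-2}$ occurs in $N_{k+1,k}=T_a$, an exchanging bijection sends some partition of skip $1$ to one of skip $k-2\ge2$. This changes the block sizes. ∎

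## Appendix C: Proof of Theorem 5.1

The involution visibly preserves size and exchanges the statistics. We must identify the generating function.

Define
$$\langle f\rangle=\frac{t\,f(q,t)-q\,f(t,q)}{t-q}.$$
This operator commutes with multiplication by symmetric functions of $q,t$. It satisfies
$$\langle q^it^j\rangle=\sum_{p=0}^{j-i}q^{i+p}t^{j-p}\quad(i\le j),\qquad \langle q^it^j\rangle=-\langle q^{j+1}t^{i-1}\rangle\quad(\text{all }i,j).$$

We have $x_{e,d-e}=z\,t^{d+1-E_d}\cdot q^et^{E_d-1-e}$. Summing the product of the last factors over all multisets $M_d$ of a fixed size gives a symmetric polynomial. The generating function of configurations is therefore
$$K=\sum_{\text{rows}}\left\langle\frac F{\prod_d\prod_{0\le e<E_d}y_{e,d-e}}\right\rangle.$$
We verify the hypotheses of Lemma A.2.

### C.1 Residues

At each pole $x_{0j}=1$ used below, only the part $f/(1-q/t)$ of $\langle f\rangle$ contributes, and $1-q/t=y_{1,j-1}$.

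At $x_{0a}=1$ only the last row for $k$ contributes. For $k=4$ it gives $1/\Lambda_3$ directly. For $k\ge5$ it gives
$$\frac{(1+x_{1,a-2})\,y_{1,a-2}}{y_{2,a-4}\,\Lambda_a}=\frac1{\Lambda_a},$$
because $x_{2,a-4}=x_{1,a-2}^2$ there.

For $k=6$ and $k=7$, the values of $\Lambda_{a-1}\operatorname{Res}_{0,a-1}K$ are, respectively,
$$\frac1{y_{20}}+(q+t)\left(\frac1{y_{20}y_{21}}+\frac t{(1-t)y_{21}}\right)$$
and
$$\frac1{y_{20}}+(q+t)\left(\frac1{y_{20}y_{21}}+\frac t{y_{21}y_{22}}+\frac{t^2}{(1-t)y_{22}}\right).$$
The terms come from rows 2, 3, 4 for $k=6$, and from rows 2, 4, 6, 7 for $k=7$. In row 2 for $k=7$ we used $x_{21}=x_{13}^2$. The identity
$$\frac1{y_{2j}\,y_{2,j+1}}+\frac t{(1-t)\,y_{2,j+1}}=\frac1{(1-t)\,y_{2j}}$$
reduces both expressions to $(1+q)/((1-t)y_{20})$, as required.

### C.2 The cases $k=4,5$

The function $\Delta_2K$ equals, respectively,
$$\left\langle\frac{1-x_{03}x_{20}}{y_{03}}\right\rangle\qquad\text{and}\qquad\left\langle\frac{1+x_{04}x_{12}}{y_{03}y_{04}}\right\rangle.$$
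Condition (a) and two terms of (b) are immediate. The leading terms at infinity are $\langle zq^2\rangle=-zqt$ and $\langle q/t\rangle=-1$. Since $\Delta_2\sim z^6q^4t^4$, both agree with (c).

### C.3 The case $k=6$

For $k=6,7$, put $W=T_a-T_3$. After multiplication by $\Delta_3$, conditions (b) and (c) become
$$\Delta_3K=1+zW+z^2\big(h_2[W]-q^2t^2h_{a-2}[T_2-1]\big)+O(z^3),\tag{11}$$
$$\Delta_3K=-z^{9-k}(qt)^{11-k}\big(1+z^{-1}\overline W+O(z^{-2})\big).\tag{12}$$

For $k=6$, Table 2 gives
$$\Delta_3K=\left\langle1+x_{12}x_{22}+\frac{x_{04}y_{21}y_{30}}{y_{04}}+\frac{x_{05}(1+x_{13})y_{30}}{y_{04}}+\frac{x_{05}^2(1+x_{13})y_{20}y_{30}}{y_{04}y_{05}}\right\rangle.$$
Thus (a) holds. The expansion at zero begins
$$1+z\langle t^4+t^5\rangle+z^2\langle t^{10}+t^9+qt^8+t^8-q^3t^5-q^2t^5\rangle,$$
which is (11) by the Clebsch–Gordan rule. The leading term at infinity is $z^3\langle q^6t^4\rangle=-z^3q^5t^5$, as in (12).

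### C.4 The case $k=7$

Let
$$\begin{aligned}
R={}&z(t^6+t^5+qt^4)+z^2(qt^9+qt^8+q^2t^8+q^2t^7-t^{11})\\
&-z^3(qt^{14}+q^2t^{13}+q^3t^{10}+q^4t^9+q^4t^8)-z^4q^5t^{12}.
\end{aligned}$$
Expanding both sides verifies the polynomial identity
$$\begin{aligned}
y_{13}y_{22}R={}&y_{22}y_{06}\big((x_{05}+x_{14}+x_{13}^2)y_{05}+x_{05}(x_{05}+x_{14})y_{30}\big)\\
&+x_{06}y_{20}\big(y_{05}y_{06}+(x_{05}+x_{14})y_{30}y_{06}+x_{06}(1+x_{14})y_{21}y_{30}\big).
\end{aligned}$$
The right side, multiplied by $x_{06}$, is the numerator of the last five rows over the common denominator $\Delta_3y_{04}y_{13}y_{22}y_{05}y_{06}$. Hence $\Delta_3K=\langle A_1+A_2+A_3\rangle$, where
$$A_1=\frac{1+x_{06}+(x_{06}+x_{22})(x_{13}+x_{22})}{y_{04}},\qquad A_2=\frac{x_{05}(1+x_{13})y_{30}}{y_{04}y_{05}},\qquad A_3=\frac{x_{06}R}{y_{04}y_{05}y_{06}}.$$
This proves (a).

The expansion at zero begins
$$1+z\langle t^4+t^5+t^6\rangle+z^2\langle t^{12}+t^{11}+qt^{10}+2t^{10}+qt^9+q^2t^8+t^9+qt^8+t^8+q^4t^4\rangle,$$
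which is again (11) by the Clebsch–Gordan rule.

Put $\gamma=qt^5+q^2t^4+q^3t+q^4$. At infinity, up to $O(1)$,
$$A_1=-z\gamma,\qquad A_2=-zq^4t^{-1},\qquad A_3=z^2q^5t^3+z\big(\gamma+q^4t^{-1}+q^5(t^{-1}+t^{-2}+t^{-3})\big).$$
We have $\langle q^5t^3\rangle=-q^4t^4$ and $\langle q^5t^{3-d}\rangle=-q^4t^4\,\overline{\langle t^d\rangle}$. The sum therefore satisfies (12).

Lemma A.2 now gives $K=G_k$ in all four cases. ∎

## Appendix D: Proof of Theorem 6.1

Semilinear sets are the sets definable in Presburger arithmetic, and piecewise affine maps are the definable maps [5, Corollary 3.1.4]. We use two published results.

**Cluckers–Halupczok** [5, Theorem 5.2.2]. If two definable families of finite sets $X_s$ and $Y_s$ satisfy $|X_s|=|Y_s|$ for every parameter $s$, then there is a definable family of bijections $X_s\to Y_s$.

**Haiman** [12, Theorem 2.2 and §3]. Let $Z$ be the reduced punctual Hilbert scheme of colength-$k$ ideals at the origin of $\mathbb C^2$, and let $B$ be its tautological bundle. Then $H^i(Z,B^{\otimes b})=0$ for $i>0$ and $b\ge0$. The equivariant Euler characteristic of a bundle on $Z$ is $\sum_\mu c_\mu\chi_\mu$, where $\chi_\mu$ is the character of its fiber at the monomial ideal of $\mu$, and $c_\mu$ is as in (7).

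### D.1 The statistics are definable

This is clear for skip and $m$. To define mingarc, let $u_1<\dots<u_{k-1}$ be the left endpoints of the arcs and $r_1<\dots<r_{k-1}$ the right endpoints. Let $v_i$ be the $(r_i-i)$-th block maximum. It is characterized by
$$v_i\notin\{u_1,\dots,u_{k-1}\},\qquad v_i-\#\{j:u_j<v_i\}=r_i-i.$$
Select $[u_1,v_1]$, and then repeatedly select the first interval $[u_i,v_i]$ that starts after the last selected one ends. Then mingarc is the sum of $n-v_i$ over the selected indices [3].

For fixed $k$ this is a finite case distinction, so mingarc and skew are definable. Prepending a singleton increases $n$ and every $u_i,r_i,v_i$ by one, so it leaves mingarc unchanged. Thus skew is well defined on $\mathsf{NC}(\infty,k)$.

By (2), the partitions with $m(\pi)=k+b$ have distribution $N_{k+b,k}-N_{k+b-1,k}$, where $N_{k-1,k}=0$.

### D.2 A definable family of chains

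Let $\mathfrak m$ be the maximal ideal of the origin. We have $B=\mathcal O\oplus B'$, where $B'$ has fiber $\mathfrak m/I$ at an ideal $I$. Put
$$\mathcal M=\bigoplus_{b\ge0}\mathcal M_b,\qquad \mathcal M_b=H^0(Z,\operatorname{Sym}^bB').$$
The bundle $\operatorname{Sym}^bB'$ is a summand of $B^{\otimes b}$. By Haiman's theorem and (7), the $GL_2$-module $\mathcal M_b$ has character
$$\sum_\mu c_\mu h_b[B_\mu-1]=N_{k+b,k}-N_{k+b-1,k}.\tag{13}$$

The bundle $B'$ is a quotient of the trivial bundle with fiber $V=\mathfrak m/\mathfrak m^k$. The total space of its dual is therefore closed in $Z\times V^*$, and hence proper over $V^*$. It follows that $\mathcal M$ is a finitely generated module over $A=\operatorname{Sym}V$.

Let $U\subset SL_2$ be a maximal unipotent subgroup. The classical isomorphisms
$$A^U\cong(A\otimes\mathbb C[\mathbb C^2])^{SL_2},\qquad \mathcal M^U\cong(\mathcal M\otimes\mathbb C[\mathbb C^2])^{SL_2}$$
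and Hilbert's finiteness theorem show that $A^U$ is a finitely generated algebra, and that $\mathcal M^U$ is a finitely generated module over it.

Choose generators that are homogeneous for both degree and weight. This presents $\mathcal M^U$ as a quotient of a free module of finite rank over a polynomial ring. The standard monomials for any term order form a basis $H$ of $\mathcal M^U$.

The set $H$ is semilinear, since it is obtained from finitely many copies of some $\mathbb N^r$ by removing finitely many translated orthants. Degree and weight are affine on each copy.

The elements $h\in H$ index the irreducible summands of $\mathcal M$. Let $b(h)$ be the degree of the summand, and write its character as $\langle q^{i(h)}t^{j(h)}\rangle$ with $i(h)\le j(h)$. Define
$$Y=\{(h,p):h\in H,\ 0\le p\le j(h)-i(h)\},$$
and give $(h,p)$ the triple $\big(b(h),\,i(h)+p,\,j(h)-p\big)$.

### D.3 Transport to noncrossing partitions

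Give $\pi\in\mathsf{NC}(\infty,k)$ the triple $(m(\pi)-k,\mathrm{skip}(\pi),\mathrm{skew}(\pi))$. By D.1 and (13), each triple occurs the same finite number of times in $Y$ and in $\mathsf{NC}(\infty,k)$. The Cluckers–Halupczok theorem gives a definable bijection between these two sets that preserves triples.

Transport the chains with fixed $h$ along this bijection. Properties 1 and 2 hold by construction. On $Y$, the successor map is $p\mapsto p+1$ and the reversal is $p\mapsto j(h)-i(h)-p$. Both remain definable after transport, which proves property 3.

Finally, the assertion that a given formula defines an involution that preserves $m$ and exchanges skip and skew is a sentence of Presburger arithmetic, and is therefore decidable. Enumerate all formulas and test each one. By what we have proved, the search terminates. ∎
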